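\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tU}{\bm{\mathcal{U}}}
\newcommand{\tA}{\bm{\mathcal{A}}}
\newcommand{\tB}{\bm{\mathcal{B}}}
\newcommand{\slice}[1]{\overrightarrow{\bm{\mathcal{#1}}}}

\begin{document}

\title{A Short Proof of Local Linear Convergence for\\ Online Tensor Completion with the t-SVD}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the local expected linear convergence theorem of Gilman, Tarzanagh, and Balzano for TOUCAN, a streaming algorithm for low-tubal-rank tensor completion. The proof expands one square and computes two second moments. Its only probabilistic input is the matrix Chernoff inequality. It needs no incoherence assumption on the residual, enlarges the local region from cubic to linear in the sampling rate, and improves the constant in the rate from less than $0.096$ to $0.8$. The original proof tacitly requires the algorithm to skip ill-conditioned samples. We make this explicit and show by example that the theorem is false otherwise. For the algorithm that skips nothing, we prove the same rate conditionally on a sampling event of high probability.
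\end{abstract}

\section{Introduction}
\label{sec:intro}

Multiway measurements, such as hyperspectral video or dynamic MRI, often arrive one slice at a time with most entries missing. If the slices obey a low-tubal-rank model under the tensor singular value decomposition (t-SVD) \cite{KM}, one can hope to learn the model from the stream without storing it. The TOUCAN algorithm of Gilman, Tarzanagh, and Balzano \cite{GTB} does so with one rank-one Grassmannian update per Fourier frequency. Their main theorem concerns a model of tubal rank $r$ in which at least $q$ of the $d_1$ tubes of each slice are observed. It says that, near the true model, an iteration reduces the expected error by a fraction of order $q/(d_1r)$.

The proof in \cite{GTB} applies, at each frequency, the analysis of the matrix algorithm GROUSE by Balzano and Wright \cite{BW}. That analysis has two laborious parts. The first aligns the true and estimated bases and expands the least-squares solution in their difference. The second bounds the observed residual from below with high probability, and for this it assumes that the full residual is incoherent.

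This paper removes both parts. The observed residual is orthogonal to the current subspace, hence almost orthogonal to the true one, and this fact alone controls the cross term in the error after one step. Moreover, a theorem about the expected error needs only the expected size of the residual, which can be computed directly.

The statement in \cite{GTB} needs one correction. GROUSE as analyzed in \cite{BW} skips the update when the sampled rows of the basis fail an eigenvalue test. The proof in \cite{GTB} depends on this test, but the pseudocode there omits it. We prove the theorem with the test, show that it is false without the test, and prove a conditional version for the untested algorithm.

\subsection{Organization of this paper}
\begin{itemize}
\item Section~\ref{sec:prelim} fixes notation and the error measure.
\item Section~\ref{sec:related} describes earlier proofs and what we take from them.
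\item Section~\ref{sec:main} states the algorithm and Theorem~\ref{thm:main}, and deduces the theorem of \cite{GTB}. Section~\ref{sec:disc} discusses what remains open.
\item Appendix~\ref{app:main} contains the whole proof. Appendix~\ref{app:example} gives the counterexample, and Appendix~\ref{app:lemma} states the matrix Chernoff inequality.
\end{itemize}

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}
We write $A'$ for the conjugate transpose, $A^\dagger$ for the pseudoinverse, and $A_\Omega$ for the rows of a matrix or vector indexed by $\Omega$. The norm $\|\cdot\|$ is Euclidean or spectral, $[n]=\{1,\dots,n\}$, and logarithms are natural. If $U\in\C^{n\times r}$ has orthonormal columns and rows $u_1',\dots,u_n'$, its coherence is $\mu(U)=\frac nr\max_i\|u_i\|^2\ge1$. For a nonzero vector $v$, put $\mu(v)=\mu(v/\|v\|)$.

\subsection{t-SVD tensors}
The Fourier faces of a real tensor $\tA$ with third dimension $d_3$ are
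\[
\overline A_k=\sum_{j=1}^{d_3}e^{-2\pi\mathrm{i}(j-1)(k-1)/d_3}\,\tA(:,:,j),\qquad k\in[d_3].
\]
The t-product $\tA*\tB$ is the tensor with faces $\overline A_k\overline B_k$ \cite{KM}. A tensor $\tU\in\R^{d_1\times r\times d_3}$ is orthonormal if every $\overline U_k$ has orthonormal columns, and then $\mu_{\max}(\tU)=\max_k\mu(\overline U_k)$. Throughout, $1\le r<d_1$.

\subsection{Distance between subspaces}
Let $U,U^*\in\C^{n\times r}$ have orthonormal columns, and put $P=U^*{U^*}'$ and $Q=I-P$. Expanding the squares shows that
\begin{equation}\label{eq:eps}
\epsilon(U,U^*):=r-\|{U^*}'U\|_F^2=\|QU\|_F^2=\|(I-UU')U^*\|_F^2=\tfrac12\|UU'-P\|_F^2 .
\end{equation}

\section{Related Work}
\label{sec:related}

\subsection{GROUSE and TOUCAN}
GROUSE is due to Balzano, Nowak, and Recht \cite{GROUSE}. The closest work to ours is its local analysis in \cite{BW}, together with the tensor extension in \cite{GTB}. We keep two observations from \cite{BW}: an update replaces a single vector of a suitable basis, and a random unit vector of the true subspace has mean squared distance $\epsilon/r$ from the estimate. Our inequality~\eqref{eq:key} takes the place of the basis alignment and perturbation expansions in \cite[Secs.~2.2--2.5]{BW}.

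Zhang and Balzano \cite{ZB1,ZB2} introduced the greedy step used by TOUCAN. In \cite{ZB2} they give a simpler framework than that of \cite{BW}, based on the potential $\det({U^*}'UU'U^*)$. Their missing-data theorem concerns this different quantity, holds with high probability over the sample, and still involves the coherence of the residual. Balzano \cite{Oja} transfers guarantees between GROUSE and Oja's algorithm. Eftekhari et al.\ \cite{SNIPE} prove expected local linear convergence for a different, block algorithm, also with a rejection rule.

\subsection{Least squares from sampled rows}
The residual bound used in \cite{BW,GTB} is due to Balzano, Recht, and Nowak \cite{BRN}. The decomposition~\eqref{eq:rho} and the moments~\eqref{eq:moments} appear there, for sampling with replacement, as inputs to two applications of McDiarmid's inequality. Those applications are where the coherence of the residual enters, and we omit them. The idea of pairing matrix concentration for the Gram matrix with plain second moments for everything else comes from the least-squares analysis of Cohen, Davenport, and Leviatan \cite{CDL}.

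\section{Method and Main Result}
\label{sec:main}

\subsection{Model}
Fix an orthonormal tensor $\tU^*\in\R^{d_1\times r\times d_3}$. We use the two modeling assumptions of \cite{GTB}.
\begin{enumerate}[label=\textbf{A\arabic*.},ref=A\arabic*,leftmargin=3em]
\item\label{A1} The slice at time $t$ is $\slice X_t=\tU^**\slice S_t$, where $\slice S_t\in\R^{r\times1\times d_3}$ has i.i.d.\ $\mathcal N(0,1)$ entries.
\item\label{A2} The tubes indexed by $\Omega_t\subset[d_1]$ are observed. Given its size, $\Omega_t$ is a uniformly random subset.
\end{enumerate}
The draws $\slice S_t$ and $\Omega_t$ are independent of each other and of the past.

\subsection{Algorithm}
Since whole tubes are observed, each Fourier face of $\slice X_t$ is known on $\Omega_t$, and TOUCAN \cite[Algorithm~2]{GTB} updates the faces separately. Let $U=\overline U_{t,k}$ be a face of the current estimate $\tU_t$, let $x$ be the corresponding face of $\slice X_t$, and let $\Omega=\Omega_t$. The weights, prediction, and observed residual are
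\[
w=U_\Omega^\dagger x_\Omega,\qquad p=Uw,\qquad \rho_\Omega=(x-p)_\Omega,\qquad\rho_{\Omega^c}=0 .
\]
The normal equations give $U'\rho=0$. The algorithm rotates $p$ toward $\rho$ through the greedy angle $\arctan(\|\rho\|/\|p\|)$,\footnote{In \cite{GTB} the angle is written $\sigma\eta$ with $\sigma=\|\rho\|\|w\|$, and the arctangent is called $\eta$. In the greedy rule \cite{ZB1,ZB2} the arctangent is the angle itself, and we read it so. The extra factor $\sigma$ would make the angle at most $\|\rho\|^2$, which is too small for any linear rate.} so the new face is
\begin{equation}\label{eq:update}
U_+=U+\left(\frac{p+\rho}{\|p+\rho\|}-\frac{p}{\|p\|}\right)\frac{w'}{\|w\|},
\end{equation}
with $U_+=U$ if $w=0$. This map preserves orthonormality and is unchanged when $x$ is multiplied by a positive scalar. It commutes with conjugation, so computing half of the faces by conjugate symmetry gives the same iterates.

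The eigenvalue test of \cite[Eq.~(1.3)]{BW} is
\begin{equation}\label{eq:test}
0.5\,\frac{|\Omega|}{d_1}\,I\ \preceq\ U_\Omega'U_\Omega\ \preceq\ 1.5\,\frac{|\Omega|}{d_1}\,I .
\end{equation}
\emph{With the test}, a face that fails~\eqref{eq:test} is left unchanged. \emph{Without the test}, \eqref{eq:update} is always applied.

\subsection{Convergence}
As in \cite{GTB}, the error is $\epsilon_t=\sum_{k=1}^{d_3}\epsilon_{t,k}$, where $\epsilon_{t,k}=\epsilon(\overline U_{t,k},\overline U{}^*_k)$. Put $L=\log(20rd_3)$.

\begin{theorem}\label{thm:main}
Assume \ref{A1} and \ref{A2}. Suppose that $|\Omega_t|\ge q$ and that, for some $C_1\ge64/3$,
\begin{align}
q&\ge C_1(\log d_1)^2\,r\,\mu_{\max}(\tU^*)\,L,\label{eq:q}\\
\epsilon_{t,k}&\le10^{-4}\,q/d_1\qquad\text{for all }k\in[d_3].\label{eq:radius}
\end{align}
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item With the test,
\begin{equation}\label{eq:rate}
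\E[\epsilon_{t+1}\mid\tU_t]\le\left(1-0.8\,\frac{q}{d_1r}\right)\epsilon_t .
\end{equation}
\item The event $G$ that all faces satisfy~\eqref{eq:test} has probability at least $1-1/(5d_1^2)$ given $\tU_t$. Without the test, the bound~\eqref{eq:rate} holds for $\E[\epsilon_{t+1}\mid\tU_t,G]$.
\end{enumerate}
\end{theorem}

We prove this in Appendix~\ref{app:main}.

\begin{remark}[The theorem of \cite{GTB}]\label{rem:orig}
The theorem in \cite[Sec.~IV-G]{GTB} assumes \ref{A1}, \ref{A2}, $|\Omega_t|\ge q$, and~\eqref{eq:q}. It also assumes, for some $\bar\delta\in(0,0.6/d_3)$, that in each face the full residual $v=x-UU'x$ satisfies
\begin{equation}\label{eq:oldcoh}
\mu(v)\le\min\left\{\log d_1\sqrt{\frac{0.045\,C_1r\mu(U)L}{\log(10d_3)}},\ \frac{0.05\,C_1(\log d_1)^2L}{8\log(10d_3)}\right\}
\end{equation}
with probability at least $1-\bar\delta$, and that
\begin{equation}\label{eq:oldradius}
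\epsilon_{t,k}\le\min\left\{\frac{q^2}{128d_1^2r},\frac{r\mu(\overline U{}^*_k)}{16d_1}\right\},\qquad
\epsilon_t\le8\cdot10^{-6}(0.6-d_3\bar\delta)^2\frac{q^3}{d_1^3r^2}.
\end{equation}
Its conclusion is
\begin{equation}\label{eq:oldrate}
\E[\epsilon_{t+1}\mid\epsilon_t]\le\left(1-0.16(0.6-d_3\bar\delta)\frac{q}{d_1r}\right)\epsilon_t .
\end{equation}
Since $q\le d_1$, the bound on $\epsilon_t$ in~\eqref{eq:oldradius} implies~\eqref{eq:radius}. Since $0.16\cdot0.6<0.8$, inequality~\eqref{eq:oldrate} follows from~\eqref{eq:rate} by the tower property. Neither~\eqref{eq:oldcoh} nor the first bound in~\eqref{eq:oldradius} is needed.
\end{remark}

The test enters \cite{GTB} in step (iv) of the proof. There the estimate $\epsilon_{t+1,k}\le\epsilon_{t,k}+55\sqrt{d_1/q}\,\epsilon_{t,k}^{3/2}$ is taken from \cite[Sec.~2.5]{BW} and applied to every sample. In \cite{BW} it holds for every sample because those failing~\eqref{eq:test} are skipped. No other proof can avoid such a safeguard, as we show in Appendix~\ref{app:example}.

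\begin{proposition}\label{prop:example}
Without the test, \eqref{eq:oldrate} can fail under all the hypotheses listed in Remark~\ref{rem:orig}, even if $r=d_3=1$ and $U_\Omega$ always has full column rank.
\end{proposition}

\section{Discussion \& Future Work}
\label{sec:disc}
The local rate of TOUCAN follows from orthogonality and second moments. Concentration is needed only to show that the test is rarely failed, and the only coherence that matters is that of $\tU^*$. The constant $0.8$ cannot be raised above $1$, as the case $r=1$, $q=d_1$ shows.

Like the theorem of \cite{GTB}, ours is a local, one-step statement about tube sampling. Sampling individual entries couples the Fourier faces, and we do not treat that case. We also leave open whether the region~\eqref{eq:radius} must shrink with the sampling rate.

\begin{thebibliography}{99}
\bibitem{KM} M.~E. Kilmer and C.~D. Martin, ``Factorization strategies for third-order tensors,'' \emph{Linear Algebra Appl.}, vol.~435, 2011.
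\bibitem{GTB} K.~Gilman, D.~A. Tarzanagh, and L.~Balzano, ``Grassmannian optimization for online tensor completion and tracking with the t-SVD,'' \emph{IEEE Trans. Signal Process.}, vol.~70, 2022. arXiv:2001.11419.
\bibitem{BW} L.~Balzano and S.~J. Wright, ``Local convergence of an algorithm for subspace identification from partial data,'' \emph{Found. Comput. Math.}, vol.~15, 2015. arXiv:1306.3391.
\bibitem{GROUSE} L.~Balzano, R.~Nowak, and B.~Recht, ``Online identification and tracking of subspaces from highly incomplete information,'' in \emph{Proc. Allerton Conf.}, 2010. arXiv:1006.4046.
\bibitem{ZB1} D.~Zhang and L.~Balzano, ``Global convergence of a Grassmannian gradient descent algorithm for subspace estimation,'' in \emph{Proc. AISTATS}, 2016. arXiv:1506.07405.
\bibitem{ZB2} D.~Zhang and L.~Balzano, ``Convergence of a Grassmannian gradient descent algorithm for subspace estimation from undersampled data,'' arXiv:1610.00199, 2016.
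\bibitem{Oja} L.~Balzano, ``On the equivalence of Oja's algorithm and GROUSE,'' in \emph{Proc. AISTATS}, PMLR vol.~151, pp.~7014--7030, 2022.
\bibitem{SNIPE} A.~Eftekhari, G.~Ongie, L.~Balzano, and M.~B. Wakin, ``Streaming principal component analysis from incomplete data,'' \emph{J. Mach. Learn. Res.}, vol.~20, 2019. arXiv:1612.00904.
\bibitem{BRN} L.~Balzano, B.~Recht, and R.~Nowak, ``High-dimensional matched subspace detection when data are missing,'' in \emph{Proc. IEEE ISIT}, 2010. arXiv:1002.0852.
\bibitem{CDL} A.~Cohen, M.~A. Davenport, and D.~Leviatan, ``On the stability and accuracy of least squares approximations,'' \emph{Found. Comput. Math.}, vol.~13, 2013. arXiv:1111.4422.
\bibitem{Tropp} J.~A. Tropp, ``Improved analysis of the subsampled randomized Hadamard transform,'' \emph{Adv. Adapt. Data Anal.}, vol.~3, 2011. arXiv:1011.1595.
\end{thebibliography}

\appendices

\section{Proof of Theorem~\ref{thm:main}}
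\label{app:main}

\begin{proof}
Condition on $\tU_t$ and on $m=|\Omega_t|\ge q$. Put $n=d_1$, $\alpha=m/n$, and $\mu=\mu_{\max}(\tU^*)$. Fix a face $k$ and write $U$, $U^*$, $\epsilon$, $\epsilon_+$ for $\overline U_{t,k}$, $\overline U{}^*_k$, $\epsilon_{t,k}$, $\epsilon_{t+1,k}$, so that $\epsilon\le10^{-4}\alpha$. Let $P,Q$ be as in~\eqref{eq:eps}, and let $G_k$ be the event~\eqref{eq:test}. This event depends on $\Omega$ but not on $x$.

\begin{enumerate}[label=\textnormal{(\roman*)}]
\item \emph{The test is rarely failed.}
As $n\ge2$, condition~\eqref{eq:q} gives $n\ge m\ge30$. Using it again gives $m\ge700r\mu$, so the rows of $U^*$ have norm at most $0.04\sqrt\alpha$. Apply Lemma~\ref{lem:chernoff} to the outer products of these rows, with $B=r\mu/n$ and $\delta=0.4$. By~\eqref{eq:q}, the singular values of $U^*_\Omega$ lie in $[\sqrt{0.6\alpha},\sqrt{1.4\alpha}]$ except with probability
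\[
4r\,e^{-L(\log n)^2}\le4r\,e^{-L-2\log n}=\frac1{5d_3n^2}.
\]
By~\eqref{eq:eps}, $\|UU'-P\|\le\sqrt{2\epsilon}\le0.02\sqrt\alpha$. For any row set $J$, Weyl's inequality for $U_JU'$ and $U^*_J{U^*}'$ shows that corresponding singular values of $U_J$ and $U^*_J$ differ by at most $0.02\sqrt\alpha$. Take $J=\Omega$, noting that $\sqrt{0.6}-0.02>\sqrt{0.5}$ and $\sqrt{1.4}+0.02<\sqrt{1.5}$, and then take $J=\{i\}$. With a union bound over the faces, we get
\begin{equation}\label{eq:rare}
\Prob(G_k^c)\le\Prob(G^c)\le\frac1{5n^2}\le0.01\alpha,\qquad\max_i\|u_i\|\le0.06\sqrt\alpha .
\end{equation}

\item \emph{One step.}
Scale $x\in\operatorname{range}(U^*)$ to unit length and suppose $G_k$ holds. Put
\[
v=x-UU'x,\qquad h=x-p .
\]
Then $U'v=0$, and $\|v\|^2\le\epsilon$ by~\eqref{eq:eps}. Least squares reproduces $UU'x$ exactly, so $h=v-UU_\Omega^\dagger v_\Omega$. Pythagoras' theorem and~\eqref{eq:test} give
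\begin{align}
\|h\|^2&=\|v\|^2+\|U_\Omega^\dagger v_\Omega\|^2\le\|v\|^2+\frac2\alpha\|v_\Omega\|^2,\label{eq:h}\\
\|\rho\|^2&=\|v_\Omega\|^2-\|U_\Omega U_\Omega^\dagger v_\Omega\|^2\ge\|v_\Omega\|^2-\frac2\alpha\|U_\Omega'v_\Omega\|^2.\label{eq:rho}
\end{align}
In particular $\|h\|\le\sqrt{3\epsilon/\alpha}\le0.02$. Since $\rho$ is a coordinate projection of $h$, both $p$ and $p+\rho$ lie within $0.02$ of the unit vector $x$.

We now use three facts. First, $Qp=-Qh$, because $Qx=0$. Second, $h'\rho=\|\rho\|^2$. Third, $U'\rho=0$ and~\eqref{eq:eps} give $\|P\rho\|=\|{U^*}'(I-UU')\rho\|\le\sqrt\epsilon\,\|\rho\|$. Therefore
\begin{equation}\label{eq:key}
\begin{aligned}
\|Qp\|^2-\|Q(p+\rho)\|^2&=2\operatorname{Re}h'(\rho-P\rho)-\|Q\rho\|^2\\
&\ge\|\rho\|^2-2\sqrt\epsilon\,\|h\|\|\rho\|\ \ge\ 0.9\|\rho\|^2-10\epsilon\|h\|^2 .
\end{aligned}
\end{equation}
Extend $p/\|p\|$ to an orthonormal basis of $\operatorname{range}(U)$. The update~\eqref{eq:update} replaces this vector by $(p+\rho)/\|p+\rho\|$ and keeps the others. Since $\epsilon=\|QU\|_F^2$ and $\|p\|\le\|p+\rho\|\in[0.98,1.02]$,
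\begin{equation}\label{eq:step}
\epsilon-\epsilon_+=\frac{\|Qp\|^2}{\|p\|^2}-\frac{\|Q(p+\rho)\|^2}{\|p+\rho\|^2}
\ge\frac{0.9\|\rho\|^2-10\epsilon\|h\|^2}{\|p+\rho\|^2}
\ge0.85\|\rho\|^2-11\epsilon\|h\|^2 .
\end{equation}

\item \emph{Averaging over the sample.}
Keep $x$, and hence $v$, fixed. Each index lies in $\Omega$ with probability $\alpha$, and each pair of distinct indices with a common probability $\beta\in[0,\alpha]$. Since $\sum_iv_iu_i=U'v=0$,
\begin{equation}\label{eq:moments}
\begin{aligned}
\E\|v_\Omega\|^2&=\alpha\|v\|^2,\\
\E\|U_\Omega'v_\Omega\|^2&=(\alpha-\beta)\sum_i|v_i|^2\|u_i\|^2+\beta\Big\|\sum_iv_iu_i\Big\|^2\le0.005\,\alpha^2\|v\|^2,
\end{aligned}
\end{equation}
where the inequality uses~\eqref{eq:rare}. Let $H$ be either $G_k$ or $G$. Discarding $H^c$ lowers the first moment in~\eqref{eq:moments} by at most $\Prob(H^c)\|v\|^2\le0.01\alpha\|v\|^2$. So~\eqref{eq:h} and~\eqref{eq:rho} yield
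\[
\E\big[\|h\|^2\one_H\big]\le3\|v\|^2,\qquad\E\big[\|\rho\|^2\one_H\big]\ge(1-0.01-0.01)\,\alpha\|v\|^2 .
\]
Inserting these in~\eqref{eq:step},
\begin{equation}\label{eq:avg}
\E\big[(\epsilon-\epsilon_+)\one_H\mid x\big]\ge(0.833\,\alpha-33\epsilon)\|v\|^2\ge0.8\,\alpha\|v\|^2 .
\end{equation}

\item \emph{Averaging over the data.}
We have $x=U^*s/\|s\|$, where $s_i$ is the $k$th Fourier coefficient of the $i$th tube of $\slice S_t$. The $s_i$ are i.i.d., symmetric, and almost surely nonzero. Invariance under sign changes and permutations gives $\E[ss'/\|s\|^2]=I/r$, so $\E\|v\|^2=\epsilon/r$ by~\eqref{eq:eps}. Averaging~\eqref{eq:avg} over $x$ and over $m\ge q$, we obtain
\[
\E\big[(\epsilon_{t,k}-\epsilon_{t+1,k})\one_H\mid\tU_t\big]\ge0.8\,\frac{q}{d_1r}\,\epsilon_{t,k}.
\]
For (a), take $H=G_k$, note that $\epsilon_{t+1,k}=\epsilon_{t,k}$ outside $G_k$, and sum over $k$. For (b), take $H=G$, sum over $k$, and divide by $\Prob(G\mid\tU_t)\le1$. The probability bound in (b) is part of~\eqref{eq:rare}.\qedhere
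\end{enumerate}
\end{proof}

\begin{remark}
The theorem also holds for the angle $\theta=\arcsin(\|\rho\|/\|p\|)$ used in \cite{BW}. The new basis vector is then $(cp+\rho)/\|p\|$ with $c=\cos\theta\in[0.999,1]$. The computation in~\eqref{eq:key} gives $\|p\|^2(\epsilon-\epsilon_+)\ge(2c-1.1)\|\rho\|^2-10\epsilon\|h\|^2$, so the final bound in~\eqref{eq:step} is unchanged.
\end{remark}

\section{Proof of Proposition~\ref{prop:example}}
\label{app:example}

\begin{proof}
Let $r=d_3=1$, let $n=d_1$ be a multiple of $4$, and let $|\Omega|=q=n/2$. Let $a$ and $b$ be the normalized indicator vectors of the first and second halves of $[n]$. Obtain $c$ from $b$ by changing the signs of half of its nonzero entries, so that $a,b,c$ are orthonormal. For $\tau>0$, let the current iterate and the true model be the unit vectors
\[
U\propto a+\tau b,\qquad U^*\propto a+\tau c+\tau^2b .
\]
No entry of $U$ vanishes, so $U_\Omega$ always has full column rank. As $\tau\to0$, we have $\epsilon_t\to0$ and $\mu(U),\mu(U^*)\to2$. The residual $v$ is a multiple of $c-b+O(\tau)$, so $\mu(v)\to4$. Take $C_1=64/3$ and $\bar\delta=0.1$, and fix $n$ large. Then~\eqref{eq:q}, \eqref{eq:oldcoh}, and~\eqref{eq:oldradius} hold for all small $\tau$.

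With probability $\binom{n}{n/2}^{-1}$, the set $\Omega$ is the second half of $[n]$. In that case $x=\lambda(a+\tau c+\tau^2b)$ gives $p=\lambda\tau(a+\tau b)$ and $\rho=\lambda\tau c$. Hence $U_+\propto a+\tau b+c$, and $\epsilon_{t+1}\to1/2$. Thus $\liminf_{\tau\to0}\E\,\epsilon_{t+1}\ge\frac12\binom{n}{n/2}^{-1}>0$ while $\epsilon_t\to0$, which contradicts~\eqref{eq:oldrate} for small $\tau$.
\end{proof}

\section{Supporting Lemma of Theorem~\ref{thm:main}}
\label{app:lemma}

\begin{lemma}[Matrix Chernoff inequality, {\cite[Theorem~2.2]{Tropp}}]\label{lem:chernoff}
Let $X_1,\dots,X_n\in\C^{r\times r}$ be positive semidefinite, with $\|X_i\|\le B$ and $\sum_iX_i=I$. Let $\Omega$ be a uniformly random $m$-element subset of $[n]$, and put $\alpha=m/n$. For $0<\delta<1$,
\[
\Prob\Big(\Big\|\sum_{i\in\Omega}X_i-\alpha I\Big\|>\delta\alpha\Big)\le4r\exp\Big(-\frac{\delta^2\alpha}{3B}\Big).
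\]
\end{lemma}

For real $N\times N$ matrices, \cite{Tropp} bounds the two tails by $N\big[e^{\pm\delta}/(1\pm\delta)^{1\pm\delta}\big]^{\alpha/B}$, and each of these is at most $Ne^{-\delta^2\alpha/(3B)}$. The form above is the case $N=2r$, obtained by identifying $\C^r$ with $\R^{2r}$.

\end{document}
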